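# SHARP EFFECTS OF NORMS ON SOLUTIONS OF SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The solution of a support vector machine (SVM) depends on the norm that measures the margin. Ikeda and Murata bounded two angles between the $L_p$ and $L_2$ solutions in dimension $M$. We determine the exact joint range of these angles for every $M\ge2$ and $1\le p\le\infty$, and hence the optimal constants in both of their theorems. We then show that the solutions for any two distinct non-Euclidean $L_p$ norms can be almost opposite, and find the sharp rate in $M$.

## 1. INTRODUCTION

An SVM selects the separating hyperplane of largest margin [1]. The margin can be measured in any $p$-norm, and the choices $p=1,\infty$ are attractive because they lead to linear programs [2, 3]. One would therefore like to know how far a change of norm can move the solution.

Ikeda and Murata [4] studied this question through the geometry of the $\nu$-SVM [6–8]. Let $\theta$ be the angle between the points of the convex hull of the examples nearest the origin in the 2-norm and in the $p$-norm. Let $\eta$ be the angle between the corresponding estimators. For $1<p<\infty$ they proved
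$$\cos\theta\ge M^{-a_p},\qquad \cos\eta\ge M^{-a_p},\qquad a_p=\left|\frac1p-\frac12\right|.\tag{1}$$
We know of no improvement of (1), although we could not consult their related journal paper [5].

In this paper, (1) is replaced by a single inequality $\cos\theta\cos\eta\ge\kappa_M(p)$. Its explicit constant is strictly larger than $M^{-a_p}$ unless $p\in\{1,2,\infty\}$, and for $M\ge3$ it describes exactly which pairs of angles occur (Theorem 1). We also compare two arbitrary exponents, finding the exact worst loss of margin (Theorem 2) and the sharp rate at which the largest angle tends to $\pi$ (Theorem 3).

Our starting point is the pair of convexity inequalities in [4, (28), (35)]. The evaluation of $\kappa_M(p)$ is a power-sum problem of a known kind. Reznick [9] treated such ratios, and his asymptotic formula contains the case $p=4$ of the limit in (9). Harremoës [10] described the joint range of Rényi entropies, and Reeb and Wolf [11] solved the limiting problem $p\to2$. We prove the power-sum fact we need (Lemma 2) for completeness and do not claim it as new.

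As in [4], classifiers have the form $y=\operatorname{sgn}(w'x)$ with $x\in\mathbb R^M$, where $'$ is the transpose, and the $N$ examples enter through $f^{(n)}=y^{(n)}x^{(n)}$. Throughout, $M\ge2$ and $1/p+1/p^*=1$. We write $x_S$ for the restriction of $x$ to a set $S$ of coordinates.

## 2. ν-SVMS WITH TWO DIFFERENT NORMS

Let $K$ be the convex hull of the $f^{(n)}$, or their reduced convex hull for soft margins [7, 8]. We use only that $K$ is compact and convex with $0\notin K$. Every segment avoiding the origin arises from two separable examples.

A *nearest point* $v_p$ minimizes $\|\cdot\|_p$ on $K$. An *estimator* $w_p$ maximizes the margin
$$m_p(w)=\min_{f\in K}\frac{w'f}{\|w\|_{p^*}}.$$
For $p=1,\infty$ there may be several solutions, and any choice is allowed.

Hölder's inequality gives $m_p(w)\le\|v_p\|_p$. A hyperplane separating $K$ from the open $p$-ball of radius $\|v_p\|_p$ attains equality. Hence $v\in K$ and $w\ne0$ are a nearest point and an estimator if and only if
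$$w'v=\|w\|_{p^*}\|v\|_p,\qquad w'f\ge w'v\quad(f\in K).\tag{2}$$
We call nonzero vectors $(v,w)$ satisfying the first condition a *$p$-pair*. For $1<p<\infty$ this means that $w$ is a positive multiple of
$$J_p(v)=\big(\operatorname{sgn}(v_i)|v_i|^{p-1}\big)_{i=1}^M,$$
in agreement with [4, (16)].

A $p$-pair $(v,w)$ and an $r$-pair $(u,z)$ are *compatible* if, for some $K$, the vectors $v,w,u,z$ are positive multiples of $v_p,w_p,v_r,w_r$.

**Lemma 1** *Put $A=w'u/w'v$ and $B=z'v/z'u$. The pairs are compatible if and only if*
$$A>0,\qquad B>0,\qquad AB\ge1,\tag{3}$$
*and then $K$ can be taken to be a segment. With $X=w'(u+v)$ and $Y=z'(u+v)$, condition (3) is equivalent to*
$$X>0,\qquad Y>0,\qquad \frac{w'v}{X}+\frac{z'u}{Y}\le1.\tag{4}$$

**Proof** For actual solutions, (2) gives $A,B\ge1$, and (3) is invariant under positive scaling of each vector. Conversely, assume (3) and take $K=[v,Bu]$. On $K$ we have $w'f\ge w'v>0$, and $z'f$ is constant. Thus $0\notin K$, and both $(v,w)$ and $(Bu,z)$ satisfy (2) for their norms.

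The fractions in (4) are $1/(1+A)$ and $1/(1+B)$. They are positive with sum at most one exactly when (3) holds. $\square$

## 3. NEAREST POINT AND ESTIMATOR IN ONE NORM

### 3.1. The Largest Angle of a Pair

Define
$$\kappa_M(p,r)=\min_{p\text{-pairs }(v,w)}\frac{w'v}{\|v\|_r\|w\|_{r^*}},\qquad \kappa_M(p)=\kappa_M(p,2)=\cos\Phi_M(p).\tag{5}$$
The minimum exists by compactness, and $\Phi_M(p)<\pi/2$ is the largest angle between the members of a $p$-pair.

**Lemma 2** *Let $0<s_1<s_2<s_3$, $s_2=\tau s_1+(1-\tau)s_3$ and $S_j=\sum_i x_i^{s_j}$. Up to scaling and permutation, every maximizer of*
$$F(x)=\tau\log S_1-\log S_2+(1-\tau)\log S_3$$
*over nonzero $x\in[0,\infty)^M$ is $(1,t,\dots,t)$ with $0<t<1$.*

**Proof** Since $F$ is continuous and scale invariant, a maximizer $x$ exists. By Hölder's inequality $F\ge0$, with equality exactly when all nonzero coordinates agree. So $x$ is not constant. It has no zero coordinate, since replacing one by $\epsilon$ increases $F$ by $\tau\epsilon^{s_1}/S_1+o(\epsilon^{s_1})$.

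Freeze the $S_j$ at their values at $x$ and put
$$h(y)=\tau y^{s_1}/S_1-y^{s_2}/S_2+(1-\tau)y^{s_3}/S_3.$$
Stationarity gives $h'(x_i)=0$ for all $i$. The function $y^{1-s_2}h'(y)$ is strictly convex in $\log y$. Therefore the $x_i$ take exactly two values, and $h''(T)>0$ at the larger value $T$.

If two coordinates equal $T$, replace them by $T\pm\epsilon$. Each $S_j$ changes by $O(\epsilon^2)$, so $F$ changes by $h''(T)\epsilon^2+O(\epsilon^4)>0$. This contradicts maximality. $\square$

Let $1<p,r<\infty$ and $p\ne r$. Then $p$ is the mean of $r$ and $(p-1)r^*$ with weights $1/r$ and $1/r^*$. Lemma 2 therefore gives, with $n=M-1$,
$$\kappa_M(p,r)=\min_{0<t<1}\frac{1+nt^p}{(1+nt^r)^{1/r}(1+nt^{(p-1)r^*})^{1/r^*}}.\tag{6}$$

For $1<p<\infty$ put
$$C_p=\frac{p}{(p-1)^{1/p^*}}=\Big(\max_{0\le s\le1}s^{1/p}(1-s)^{1/p^*}\Big)^{-1},$$
and put $C_1=C_\infty=1$. Note that $C_p=C_{p^*}$ and $a_p=a_{p^*}$.

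**Lemma 3** *Let $1\le p\le\infty$, $a=a_p$ and $L=\log(M-1)$. The angles of $p$-pairs fill $[0,\Phi_M(p)]$, and*
$$\tan\Phi_M(p)=\sup_{x\ge0}\frac{\sinh(a(L+2x))}{\cosh x},\tag{7}$$
$$\sinh(aL)\le\tan\Phi_M(p)\le\sinh(a(L+2)).\tag{8}$$
*If $p\in\{1,2,\infty\}$, then $\kappa_M(p)=M^{-a}$. Otherwise*
$$\kappa_M(p)>M^{-a},\qquad \lim_{M\to\infty}M^a\kappa_M(p)=C_p>1.\tag{9}$$

**Proof** The case $p=2$ is trivial. Exchanging $v$ and $w$ exchanges $p$ and $p^*$, so assume $p>2$.

We have $\|v\|_p\ge M^{-a}\|v\|_2$ and $\|w\|_{p^*}\ge\|w\|_2$, whence $\kappa_M(p)\ge M^{-a}$. Equality requires that all $|v_i|$ agree and that $w$ has only one nonzero coordinate. This is impossible for $p<\infty$.

For $p=\infty$, the pairs $v=(1,t,\dots,t)$, $w=(1,0,\dots,0)$ with $0\le t\le1$ realize every angle up to $\arccos M^{-1/2}$. Both sides of (7) then equal $\sqrt{M-1}$.

For $p<\infty$, Lemma 2 reduces the problem to $v=(1,t,\dots,t)$ and $w=J_p(v)$. Substituting $nt^p=e^{-2x}$, their angle $\varphi$ satisfies
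$$\tan\varphi=\frac{\sqrt n\,(t-t^{p-1})}{1+nt^p}=\frac{\sinh(a(L+2x))}{\cosh x},\qquad x\ge-L/2.$$
Negative $x$ give smaller values than $x=0$. This proves (7), and continuity gives all smaller angles.

With $s=1/(1+e^{2x})$, the last expression equals
$$n^as^{1/p}(1-s)^{1/p^*}-n^{-a}s^{1/p^*}(1-s)^{1/p}.$$
The first term is largest at $s=1/p<1/2$. Thus $\tan\Phi_M(p)=n^a/C_p+O(n^{-a})$, which gives the limit in (9).

Taking $x=0$ gives the lower bound in (8). Since $2a\le1$, for $x\ge0$ we have $\cosh 2ax\le\cosh x$ and $\sinh 2ax\le2a\cosh x$. The quotient in (7) is thus at most $\sinh aL+2a\cosh aL\le\sinh(aL+2a)$. $\square$

### 3.2. Splitting the Coordinates

The constant $C_p$ also controls pairs whose members are concentrated on different coordinates.

**Lemma 4** *For every $p$-pair and every set $S$ of coordinates,*
$$w'v\ge C_p\|v_S\|_p\|w_{S^c}\|_{p^*}.$$

**Proof** For $p=1,\infty$ this is immediate. Otherwise put $s=\|v_S\|_p^p/\|v\|_p^p$. Since $|w_i|^{p^*}$ is proportional to $|v_i|^p$, the product of the two norms equals $s^{1/p}(1-s)^{1/p^*}w'v$. $\square$

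## 4. ANGLES TO THE EUCLIDEAN SOLUTION

Recall that $\theta=\angle(v_2,v_p)$ and $\eta=\angle(w_2,w_p)$.

**Theorem 1** *For $1\le p\le\infty$, both angles lie in $[0,\pi/2)$ and*
$$\cos\theta\cos\eta\ \ge\ \kappa_M(p)=\left(1+\sup_{x\ge0}\frac{\sinh^2\big(a_p(\log(M-1)+2x)\big)}{\cosh^2x}\right)^{-1/2}.\tag{10}$$
*If $M\ge3$, every $(\theta,\eta)\in[0,\pi/2)^2$ satisfying (10) occurs. If $M=2$, exactly the pairs with $\theta+\eta\le\Phi_2(p)$ occur. Two examples suffice in all cases. In particular, the minimum of $\cos\theta$ and the minimum of $\cos\eta$ both equal $\kappa_M(p)$.*

By (9), even the product of the cosines exceeds the bound that (1) gives for each factor. For instance, $\kappa_2(4)=2\sqrt2/3$. In that case the *sum* of the angles is at most $19.5^\circ$, whereas (1) allows about $32.8^\circ$ for each.

**Proof** Let $(v,w)$ be a $p$-pair of Euclidean unit vectors with angle $\varphi$. A unit 2-pair has the form $(u,u)$. With $\theta=\angle(u,v)$ and $\eta=\angle(u,w)$, Lemma 1 says that the pairs are compatible exactly when
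$$\cos\theta>0,\qquad\cos\eta>0,\qquad\cos\theta\cos\eta\ge\cos\varphi.\tag{11}$$
Lemma 3 now gives (10).

Let $M\ge3$ and let $(\theta,\eta)\in[0,\pi/2)^2$ satisfy (10). By Lemma 3 there is a unit $p$-pair with $w'v=\cos\theta\cos\eta$. The vectors
$$(\cos\theta,\sin\theta,0,\dots,0),\qquad(\cos\eta,0,\sin\eta,0,\dots,0)$$
have the same Gram matrix as $v,w$, so an orthogonal map sends them to $v,w$. The image $u$ of $(1,0,\dots,0)$ has the required angles and satisfies (11).

Let $M=2$. If $v,w$ lie strictly on the same side of $u$, then $\cos\varphi=\cos(\theta-\eta)>\cos\theta\cos\eta$, contrary to (11). Hence $\theta+\eta=\varphi\le\Phi_2(p)$. Conversely, take a $p$-pair with angle $\theta+\eta$ and place $u$ between its members. Then (11) holds.

In every dimension, the pairs $(\Phi_M(p),0)$ and $(0,\Phi_M(p))$ give the two minima. $\square$

When $M\ge3$ and $a_p\log M$ is small, (8) shows that the largest angle has order $a_p\log M$. The bound (1) gives only order $\sqrt{a_p\log M}$.

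For test inputs uniform on the sphere, the generalization error of $w$ is $\angle(w,w^*)/\pi$, where $w^*$ is the true parameter. The errors of $w_p$ and $w_2$ therefore differ by at most $\Phi_M(p)/\pi$. An extremal training set with $w^*=w_2$ attains this value.

## 5. MARGINS AND ANGLES FOR TWO ARBITRARY EXPONENTS

A product inequality survives for every pair of exponents if the cosines are replaced by ratios of lengths and margins.

**Theorem 2** *For $1\le p,r\le\infty$,*
$$\frac{\|v_r\|_r}{\|v_p\|_r}\cdot\frac{m_r(w_p)}{m_r(w_r)}\ge\kappa_M(p,r).$$
*Each factor is at most one and has minimum exactly $\kappa_M(p,r)$.*

Thus (6) is the exact fraction of the optimal $r$-margin that training in the $p$-norm guarantees.

**Proof** By (2), $m_r(w_r)=\|v_r\|_r$ and $m_r(w_p)=w_p'v_p/\|w_p\|_{r^*}$. The product is therefore the quotient in (5) for $(v_p,w_p)$. Each factor is at most one by optimality.

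Let $(v,w)$ attain (5). For $K=\{v\}$ the first factor is one. For $K=[v,u]$, where $u$ is an $r$-nearest point of the hyperplane $w'f=w'v$, the second factor is one. In both cases we may take $(v_p,w_p)=(v,w)$, so the other factor equals $\kappa_M(p,r)$. $\square$

The angles, in contrast, need not stay acute. On the segment joining $u=(1,-1,1,1,1)$ and $v=(1,2,0,0,0)$, the first coordinate is 1 and the coordinate sum is 3. So $u$ is $\infty$-nearest and $v$ is 1-nearest, but $u'v<0$.

Let $\Theta_M(p,r)$ be the supremum of $\angle(v_p,v_r)$ over all $K$. By Lemma 1, two examples suffice for this supremum.

**Theorem 3** *Fix distinct $p,r\in[1,\infty]\setminus\{2\}$, and put $a=a_p$, $b=a_r$, $\lambda=a/(a+b)$ and $\mu=b/(a+b)$.*

*(i) If $p<2<r$, then, as $M\to\infty$,*
$$\pi-\Theta_M(p,r)\sim D\,M^{-ab/(a+b)},\qquad D=\frac{C_p^{\mu}C_r^{\lambda}}{(\lambda^\lambda\mu^\mu)^{3/2}}.$$

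*(ii) If $p$ and $r$ lie on the same side of 2, then, for some constant $c_{p,r}$,*
$$M^{-\min(a,b)}\le\pi-\Theta_M(p,r)\le c_{p,r}M^{-\min(a,b)}.$$

*Both statements also hold for the supremum of $\angle(w_p,w_r)$.*

For the two linear programming machines, the worst angle is thus $\pi-(2\sqrt2+o(1))M^{-1/4}$. Moreover, two distinct exponents give acute angles for all data in all dimensions exactly when one of them is 2.

Condition (3) is invariant under the simultaneous exchanges $v\leftrightarrow w$ and $u\leftrightarrow z$. The supremum for estimators is therefore $\Theta_M(r^*,p^*)$, which has the same rate and the same $D$. It remains to treat nearest points.

### 5.1. Proof of the Lower Bounds

Take compatible pairs $(v,w)$ and $(u,z)$ of Euclidean unit vectors. Put
$$\alpha=w'v,\qquad\beta=z'u,\qquad\delta=\|u+v\|_2\le\pi-\angle(u,v).$$
In (4) we have $X,Y\le\delta$, so
$$\delta\ge\alpha+\beta\ge\kappa_M(p)+\kappa_M(r).\tag{12}$$
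With Lemma 3, this proves the lower bound in (ii).

For (i), put $\varepsilon=M^{-ab/(a+b)}=M^{-a\mu}$. It suffices to prove $\delta\ge(1-o(1))D\varepsilon$ along any sequence of configurations with $M\to\infty$ and $\delta=O(\varepsilon)$.

*Step 1: sizes of the four vectors.* Since $\|w\|_{p^*}\ge M^{-a}$ and $\|z\|_{r^*}\ge1$, (12) gives
$$\|v\|_p\le\delta M^a,\qquad\|u\|_r\le\delta.\tag{13}$$
Let $g_i=\min(|u_i|,|v_i|)$. From $0\le|v_i|-g_i\le|u_i+v_i|$ we get $\|g\|_2\ge1-\delta$. Since $\mu/p+\lambda/r=1/2$, Hölder's inequality gives, for every $x$,
$$\|x\|_2\le\|x\|_p^\mu\|x\|_r^\lambda.\tag{14}$$
Applying this to $g$ yields
$$\delta\ge\alpha^\mu\beta^\lambda\ge(1-\delta)\,\varepsilon\,(M^a\|w\|_{p^*})^\mu\|z\|_{r^*}^\lambda.$$
The last two factors are at least one, so both are bounded:
$$\|w\|_{p^*}=O(M^{-a}),\qquad\|z\|_{r^*}=O(1).\tag{15}$$

*Step 2: location of their mass.* If $s>2$ and $|S|=k$, then $\|x_S\|_2\le k^{a_s}\|x\|_s$. If $s<2$ and $S$ indexes the $k$ largest $|x_i|$, then $\|x_{S^c}\|_2\le k^{-a_s}\|x\|_s$. The latter is Stechkin's inequality, and follows from $|x_i|\le k^{-1/s}\|x\|_s$ outside $S$.

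Let $G$ index the $\lfloor M/\log M\rfloor$ largest $|v_i|$, and let $H$ index the $\lceil\log M\rceil$ largest $|z_i|$. By (13) and (15),
$$\|v_{G^c}\|_2=O(\varepsilon\log^aM),\qquad\|u_H\|_2=O(\varepsilon\log^bM),$$
$$\|w_{G\cup H}\|_2=O(\log^{-a}M),\qquad\|z_{H^c}\|_2=O(\log^{-b}M).$$
All four quantities tend to zero. With $I=G\setminus H$, it follows that
$$w'z\to0,\qquad\|g_I\|_2\to1,\qquad\|w_{G^c}\|_2\to1,\qquad\|z_H\|_2\to1.$$

*Step 3: the constant.* Lemma 4 gives
$$\alpha\ge C_p\|v_G\|_p\|w_{G^c}\|_{p^*}\ge(1-o(1))C_pM^{-a}\|g_I\|_p,$$
$$\beta\ge C_r\|u_{H^c}\|_r\|z_H\|_{r^*}\ge(1-o(1))C_r\|g_I\|_r.$$
By (14),
$$\alpha^\mu\beta^\lambda\ge(1-o(1))C_p^\mu C_r^\lambda\varepsilon.\tag{16}$$
The weighted arithmetic–geometric mean inequality and Hölder's inequality give
$$\frac{(\alpha^\mu\beta^\lambda)^{2/3}}{\mu^\mu\lambda^\lambda}\le\alpha^{2/3}+\beta^{2/3}\le\Big(\frac\alpha X+\frac\beta Y\Big)^{2/3}(X^2+Y^2)^{1/3}.$$
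The first factor on the right is at most one by (4). The largest eigenvalue of $ww'+zz'$ is $1+|w'z|$, so $X^2+Y^2\le(1+o(1))\delta^2$. Together with (16), this proves $\delta\ge(1-o(1))D\varepsilon$. $\square$

### 5.2. Proof of the Upper Bound in (i)

Keep $\varepsilon$ as above. For a constant $c>0$, split the coordinates into blocks of sizes $1$, $k=\lceil cM^\lambda\rceil$ and $l=M-k-1$. Let $e_1,e_2,e_3$ be their indicator vectors, normalized in the 2-norm. Put
$$\rho=k^{-b}\sim c^{-b}\varepsilon,\qquad\sigma=(k/l)^a\sim c^a\varepsilon,$$
so that $\sigma^\mu\rho^\lambda\sim\varepsilon$. Fix $\gamma>1$ and let
$$X_0=\gamma C_p\sigma/\mu,\qquad Y_0=\gamma C_r\rho/\lambda.$$
The limit of $X_0/Y_0$ is proportional to $c^{a+b}$, so we can choose $c$ with $X_0^2/\mu\sim Y_0^2/\lambda$.

With $t_s=(s-1)^{1/s}$ and $t_\infty=1$, define
$$u=t_r\rho\,e_1+e_2+(X_0-t_p\sigma)e_3,\qquad v=(Y_0-t_r\rho)e_1-e_2+t_p\sigma\,e_3.$$
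Then $u+v=Y_0e_1+X_0e_3$. We verify (4).

For $r<\infty$ take $z=J_r(u)$. Since $\|e_2\|_r=\rho$ and $\|e_3\|_r\to0$,
$$z'u\sim r\rho^r,\qquad Y\sim Y_0(r-1)^{1/r^*}\rho^{r-1}.$$
For $r=\infty$, the first $k+1$ coordinates of $u$ equal $\rho$ and the others are $o(\rho)$. We may thus take $z=e_1$, which gives $z'u=\rho$ and $Y=Y_0$. In both cases
$$z'u/Y\sim C_r\rho/Y_0=\lambda/\gamma.$$

For $p>1$ take $w=J_p(v)$. Since $\|e_2\|_p=\|\sigma e_3\|_p=k^a$,
$$w'v\sim pk^{ap},\qquad X\sim(X_0/\sigma)(p-1)^{1/p^*}k^{ap}.$$
For $p=1$, the vector $v$ vanishes on the third block. Take $w_i=-1$ where $v_i<0$ and $w_i=1$ elsewhere, which gives $w'v\sim\sqrt k$ and $X\sim X_0\sqrt l$. In both cases
$$w'v/X\sim C_p\sigma/X_0=\mu/\gamma.$$

The sum in (4) tends to $1/\gamma<1$, so the pairs are compatible for large $M$. Both $u$ and $v$ have Euclidean length $1+O(\varepsilon^2)$. Hence
$$(\pi-\angle(u,v))^2\sim X_0^2+Y_0^2\sim(X_0^2/\mu)^\mu(Y_0^2/\lambda)^\lambda\sim\gamma^2D^2\varepsilon^2.$$
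Letting $\gamma\downarrow1$ completes the proof of (i). $\square$

### 5.3. Proof of the Upper Bound in (ii)

Name the exponents so that $a<b$, which forces $1<p<\infty$. We first find planar pairs for which (3) is strict. Let $\omega=2^{1-p}$ and
$$\bar v=(1,\tfrac12),\quad\bar w=(1,\omega),\quad\bar u=(1,s),\quad\bar z=(1,\zeta).$$
For $1<r<\infty$, take $s$ strictly between $1/2$ and $\omega^{1/(r-1)}$, and $\zeta=s^{r-1}$. Take $(s,\zeta)=(1,0)$ for $r=\infty$, and $(s,\zeta)=(0,1)$ for $r=1$. In each case $(\bar v,\bar w)$ is a $p$-pair, $(\bar u,\bar z)$ is an $r$-pair, and
$$(\bar w'\bar u)(\bar z'\bar v)-(\bar w'\bar v)(\bar z'\bar u)=(s-\tfrac12)(\omega-\zeta)>0.$$
With $\bar B=\bar z'\bar v/\bar z'\bar u>0$, we can therefore fix $T$ so large that
$$A_T=\frac{T^p\,\bar w'\bar u-1}{T^p\,\bar w'\bar v+1}>\frac1{\bar B}.$$

Below, $e=l^{-1/2}(1,\dots,1)\in\mathbb R^l$ and $\varepsilon=l^{-a}$.

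If $2<p<r$, let $l=M-2$ and
$$v=(T\varepsilon\bar v,\,-e),\qquad u=(T\varepsilon\bar u,\,e).$$
Here $\|e\|_p=\varepsilon$ and $\|e\|_r=o(\varepsilon)$.

If $r<p<2$, let $l=\lfloor(M-1)/2\rfloor$ and
$$v=(T\varepsilon e,\,\tfrac12T\varepsilon e,\,-1),\qquad u=(T\varepsilon e,\,sT\varepsilon e,\,1),$$
appending a zero coordinate if needed. Here $\|\varepsilon e\|_p=1$ and $\|\varepsilon e\|_r\to\infty$.

Take $w=J_p(v)$. Take $z=J_r(u)$ for $1<r<\infty$, $z=(1,0,\dots,0)$ for $r=\infty$, and $z=(1,\dots,1)$ for $r=1$. In both constructions, the stated norms give $A=A_T$ and $B\to\bar B$. So (3) holds for large $M$.

Finally, $u$ and $-v$ lie within Euclidean distance $O(\varepsilon)$ of the same unit vector. Hence $\pi-\angle(u,v)=O(M^{-a})$, and enlarging $c_{p,r}$ covers the remaining dimensions. $\square$

## 6. CONCLUSIONS

One scale-free inequality decides whether two proposed solutions can come from the same training set. From it we obtained the exact range of the angles studied in [4], the exact loss of margin under a change of exponent, and the sharp rate at which two non-Euclidean solutions can become opposite. The leading constant in Theorem 3(ii) remains undetermined. All results concern the worst training set, and randomly drawn examples may give much smaller angles.

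## 7. REFERENCES

[1] V. N. Vapnik, *The Nature of Statistical Learning Theory*, Springer-Verlag, 1995.

[2] O. L. Mangasarian, "Arbitrary-norm separating plane," *Operations Research Letters*, **24**, 15–23, 1999.

[3] J. P. Pedroso and N. Murata, "Support vector machines with different norms: Motivation, formulations and results," *Pattern Recog. Lett.*, **22**, 1263–1272, 2001.

[4] K. Ikeda and N. Murata, "Effects of norms on learning properties of support vector machines," *Proc. ICASSP*, 2005.

[5] K. Ikeda and N. Murata, "Geometrical properties of nu support vector machines with different norms," *Neural Comp.*, **17**, 2508–2529, 2005.

[6] B. Schölkopf et al., "New support vector algorithms," *Neural Comp.*, **12**, 1207–1245, 2000.

[7] K. P. Bennett and E. J. Bredensteiner, "Duality and geometry in SVM classifiers," *Proc. ICML*, 57–64, 2000.

[8] D. J. Crisp and C. J. C. Burges, "A geometric interpretation of ν-SVM classifiers," *NIPS*, **12**, 244–250, 2000.

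[9] B. Reznick, "Some inequalities for products of power sums," *Pacific J. Math.*, **104**/2, 1983.

[10] P. Harremoës, "Joint range of Rényi entropies," arXiv:0904.2477, 2009.

[11] D. Reeb and M. M. Wolf, "Tight bound on relative entropy by entropy difference," arXiv:1304.0036, 2013.
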